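\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{c_\Delta}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Online Structured Prediction via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Boudart, Rudi and Gaillard for online structured prediction, with the same algorithm, assumptions and constants. The errors of the underlying kernel forecaster are the coefficients of a single vector along an orthonormal family, so Bessel's inequality bounds them all at once. We then deduce the bounds in expectation for stationary and non-stationary data.
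\end{abstract}

\section{Introduction}

Online structured prediction is the task of predicting, one round after another, objects such as rankings or sequences that cannot be added or averaged. In round $t$ the learner sees $x_t\in\X$, chooses $\hat z_t\in\Z$, then sees $y_t\in\Y$ and loses $\Delta(\hat z_t,y_t)$. Its regret against a baseline $(z_t^*)$ is
\[
R_T=\sum_{t=1}^T\big(\Delta(\hat z_t,y_t)-\Delta(z_t^*,y_t)\big).
\]
For losses of the form $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$, studied in the batch setting by \citet{ILE}, \citet{BRG} proposed the algorithm \textit{OSKAAR}. It estimates $\varphi(y_t)$ with \textit{KAAR} \citep{GKV}, the kernel version of the forecaster of \citet{Vovk} and \citet{AW}, and plays the best response to this estimate. Their main theorem bounds $R_T$, on every data sequence, in terms of an effective dimension and the best regularised square loss in hindsight. Almost all of its proof is spent on the square loss of \textit{KAAR}.

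The work closest to our argument is that of \citet{ZK}, who express the batch loss of ridge regression as a weighted sum of its online losses. They prove this identity through Gaussian likelihoods and through Bayesian mixtures, and apply it to clipped ridge regression. In matrix form it is the classical orthogonality of innovations, or Cholesky factorisation \citep{KSH}. Viewing a worst-case bound as the norm of a linear map from disturbances to errors is also classical \citep{HK}.

\paragraph{Contributions}
We reprove the main theorem of \citet{BRG} (Theorem~\ref{thm:main}) from the definition of the algorithm. For any comparator $g$, we write down orthonormal vectors $u_1,\dots,u_T$ and one vector $\xi$ such that, coordinate by coordinate,
\[
\langle u_t,\xi\rangle=\text{error of \textit{KAAR} in round }t,
\qquad
\|\xi\|^2=\text{regularised loss of }g+\text{complexity term}.
\]
The $u_t$ are the innovation vectors with one extra coordinate each. This coordinate brings their norm up to one, and it also turns the innovation into the error of \textit{KAAR}. We have not seen this completion elsewhere, and it is the only idea that we claim as new.

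The two other theorems in the body of \citet{BRG} follow by standard arguments (Theorems~\ref{thm:exp} and~\ref{thm:dyn}). Their statements rely on conventions that we make explicit. Along the way we remove a logarithm from the stationary rate and improve the non-stationary rate from $T^{5/6}$ to $T^{4/5}$. We do not revisit the supplementary results of their appendices, on high-probability bounds for modified estimators and on capacity conditions.

\paragraph{Paper outline}
Section~\ref{sec:setting} fixes the notation and reviews the known proofs. Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:exp} and~\ref{sec:dyn} treat random and non-stationary data. The whole proof of the main theorem is Appendix~\ref{app:main}, and the extensions are proved in Appendices~\ref{app:exp} and~\ref{app:dyn}.

\section{Problem Setting and Background}\label{sec:setting}

Our only assumption on the loss is that it has the following form.

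\begin{defi}[Implicit Loss Embedding, \citealp{ILE}]
An embedding of $\Delta$ consists of a separable Hilbert space $\calH$ and measurable maps $\psi:\Z\to\calH$, $\varphi:\Y\to\calH$ with
\[
\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle,\qquad \|\varphi(y)\|\le1,\qquad \cD:=\sup_z\|\psi(z)\|<\infty.
\]
\end{defi}

\paragraph{Kernels}
Let $k$ be a positive semidefinite kernel on $\X$ with $k(x,x)\le\kappa^2$, let $\F$ be its RKHS, and let $\phi(x)=k(x,\cdot)$. Fix an orthonormal basis of $\calH$. The space $\G=\calH\otimes\F$ consists of the maps $g:\X\to\calH$ whose coordinates $g^j$ lie in $\F$ and satisfy $\|g\|_\G^2:=\sum_j\|g^j\|_\F^2<\infty$. In particular $\|g(x)\|\le\kappa\|g\|_\G$. We write $\varphi_t=\varphi(y_t)$, $K_t=(k(x_r,x_s))_{r,s\le t}$, $K=K_T$ and, for $\lambda>0$,
\[
A=I+K/\lambda,\qquad
\deff(\lambda)=\Tr\big(K(K+\lambda I)^{-1}\big),\qquad
L_T(g)=\sum_{t=1}^T\|\varphi_t-g(x_t)\|^2+\lambda\|g\|_\G^2 .
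\]

\paragraph{Existing proofs}
We know of three ways to bound the square loss of \textit{KAAR}. The first integrates the Aggregating Algorithm against a Gaussian prior \citep{Vovk}, then reaches kernels through Sylvester's determinant identity and a finite-dimensional approximation \citep{GKV}. The second follows $\min L_t$ from round to round, by comparing the forecaster with two consecutive ridge minimisers \citep{AW,GGHS,JGR}. This is the route of \citet{BRG}. The third specialises the regret theorem for time-varying strongly convex regularisers \citep{OCC,Orabona}, and is short once that theorem has been proved. The last two leave a sum of quadratic forms in inverse covariance operators. That sum still has to be bounded by the elliptical potential lemma and transferred to the kernel matrix.

\paragraph{Comparison with previous works}
Our proof has no round-to-round recursion and uses none of these results. It never introduces a ridge minimiser, a covariance operator or a rank-one update formula. It rests on the fact that one $T\times T$ matrix is triangular, which restates the definition of the algorithm and gives both the orthonormal family and the determinant.

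\section{A Short Analysis of Online Structured Prediction}\label{sec:main}

\subsection{Recalling the Algorithm: \textit{OSKAAR}}

Let $e_t$ be the $t$-th standard basis vector, so that $K_te_t=(k(x_s,x_t))_{s\le t}$. In round $t$, \textit{OSKAAR} sets
\begin{equation}\label{eq:kaar}
\beta^t=(K_t+\lambda I)^{-1}K_te_t\in\R^t,\qquad p_t=\sum_{s<t}\beta^t_s\varphi_s,
\end{equation}
and plays
\begin{equation}\label{eq:decode}
\hat z_t\in\argmin_{z\in\Z}\,\langle\psi(z),p_t\rangle .
\end{equation}
The objective equals $\sum_{s<t}\beta^t_s\Delta(z,y_s)$, so the learner need not know the embedding. The vector $p_t$ is the \textit{KAAR} estimate, written $\hat g_t(x_t)$ by \citet{BRG}. Like them, we assume that the minimum in \eqref{eq:decode} is attained.

\subsection{Regret Bound of \textit{OSKAAR}}

The reduction to the square loss is the comparison inequality of \citet{BRG}, which adapts that of \citet{ILE}.

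\begin{lmm}[Comparison Inequality]\label{lem:ci}
Let $p_t,h_t\in\calH$ and $z_t^*\in\Z$ be arbitrary, and let $\hat z_t$ satisfy \eqref{eq:decode}. Then
\[
\sum_{t=1}^T\langle\psi(\hat z_t)-\psi(z_t^*),h_t\rangle\le2\cD\sqrt T\sqrt{\sum_{t=1}^T\|h_t-p_t\|^2}.
\]
\end{lmm}

The next lemma carries the difficulty. Its statement is known \citep{GKV,BRG}, and our contribution is its proof.

\begin{lmm}[Square Loss of \textit{KAAR}]\label{lem:kaar}
For every $g\in\G$, the estimates \eqref{eq:kaar} satisfy
\[
\sum_{t=1}^T\|\varphi_t-p_t\|^2\le L_T(g)+\log\det A .
\]
\end{lmm}

\begin{thm}[Regret Bound of \textit{OSKAAR}; \citealp{BRG}]\label{thm:main}
For every $\lambda>0$, every $T\ge1$, every data sequence and every baseline, including $z_t^*\in\argmin_z\Delta(z,y_t)$,
\[
R_T\le2\cD\sqrt T\sqrt{\log\Big(e+\frac{e\kappa^2T}{\lambda}\Big)\deff(\lambda)+\min_{g\in\G}L_T(g)} .
\]
\end{thm}

These three statements are proved in Appendix~\ref{app:main}.

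\section{Stochastic Regret Bounds}\label{sec:exp}

We now let the data be random, with any dependence on the past. A variable indexed by $t$ is \emph{predictable} if it is a measurable function of $(x_1,y_1,\dots,y_{t-1},x_t)$. From now on the baseline is predictable, ties in \eqref{eq:decode} are broken measurably, and
\[
\mu_t=\E[\varphi_t\mid x_1,y_1,\dots,y_{t-1},x_t].
\]
For deterministic data every baseline is predictable and $\mu_t=\varphi_t$.

\begin{thm}[Expected Regret Bound]\label{thm:exp}
For every $g^*\in\G$, $\lambda>0$ and $T\ge1$, \textit{OSKAAR} satisfies
\[
\E[R_T]\le2\cD\sqrt T\sqrt{\E[\deff(\lambda)]\log\Big(e+\frac{e\kappa^2T}{\lambda}\Big)+\lambda\|g^*\|_\G^2+\E\sum_{t=1}^T\|g^*(x_t)-\mu_t\|^2}.
\]
\end{thm}

\begin{crl}[Well-Specified Case]\label{cor}
If $g^*(x_t)=\mu_t$ almost surely for all $t$, and $\lambda=\sqrt T$, then $\E[R_T]\le2\cD T^{3/4}\sqrt{\kappa^2+\|g^*\|_\G^2}$.
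\end{crl}

The corollary saves a factor $\sqrt{\log T}$ over that of \citet{BRG}. Both proofs are in Appendix~\ref{app:exp}.

\paragraph{Reading of the original statement}
\citet{BRG} leave the random quantity $\deff(\lambda)$ outside the expectation, write $\E[\varphi_t|x_t]$ for $\mu_t$, and do not restrict the baseline. Their proof does condition on the whole past and treats the baseline as predictable, and both conventions are necessary. To see this, take $\Y=\Z=\{-1,1\}$, $\varphi(y)=y$, $\psi(z)=-z$, a single context, $k\equiv1$, $\lambda=1$ and $g^*=0$, and break ties in favour of $1$. Read literally, their bound is $O(\sqrt{T\log T})$ whenever all $\E[y_t]$ vanish. For independent uniform signs, however, the baseline $z_t^*=y_t$ gives $\E[R_T]=T$. For $y_t=(-1)^t\varepsilon$ with one uniform sign $\varepsilon$, the algorithm errs in every even round, and the baseline $z_t^*=1$ gives $\E[R_T]=\lfloor T/2\rfloor$.

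\section{Non-Stationary Online Structured Prediction}\label{sec:dyn}

Suppose that $\mu_t=g_t^*(x_t)$ almost surely, for a fixed sequence $(g_t^*)$ in $\G$. For such data \citet{BRG} introduce \textit{SALAMI}, which mixes restarted copies of \textit{KAAR}. We write $p_{s:t}$ for the estimate \eqref{eq:kaar} computed in round $t$ after discarding the rounds before $s$.

\subsection{Regret Bound}

The drift of $(g_t^*)$ is measured by
\[
V_0=1+\#\{2\le t\le T:g_t^*\ne g_{t-1}^*\},\qquad
V_\G=\|g_1^*\|_\G+\sum_{t=2}^T\|g_t^*-g_{t-1}^*\|_\G .
\]

\begin{thm}[Expected Regret under Drift]\label{thm:dyn}
Assume that $\|g_t^*\|_\G\le U$ and $\|p_{s:t}\|\le\kappa U$ for all $s\le t\le T$. With $\eta=1/(2(\kappa U+1)^2)$, \textit{SALAMI} satisfies
\[
\E[R_T]\le
\begin{cases}
\tilde O(V_0^{1/4}T^{3/4})&\text{if }\lambda=(T/V_0)^{1/2},\\
\tilde O(V_\G^{1/6}T^{5/6})&\text{if }\lambda=(T/V_\G)^{1/3},\\
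\tilde O(V_\G^{1/5}T^{4/5})&\text{if }\lambda=(T/V_\G)^{2/5},
\end{cases}
\]
where $\tilde O$ hides $\sqrt{1+\log T}$ and a constant depending only on $\cD$, $\kappa$ and $U$.
\end{thm}

The first two rates are those of \citet{BRG}, and the third comes from the same computation (Appendix~\ref{app:dyn}).

\paragraph{The constant $U$}
\citet{BRG} write $\sup\|g\|_\G$ in place of $U$. Since $\G$ is a vector space, this has to be read as a bound on the experts and comparators in use, which implies our assumption. The condition on $p_{s:t}$ can be dropped by projecting each $p_{s:t}$ onto the unit ball of $\calH$ and taking $\eta=1/8$. Projection never increases the distance to $\varphi_t$, so the same proof applies.

\subsection{Algorithm Design}

Let $\ell_t(h)=\|\varphi_t-h\|^2$. \textit{SALAMI} plays \eqref{eq:decode} with
\begin{equation}\label{eq:salami}
p_t=\frac{\sum_{s\le t}\omega_t(s)\,p_{s:t}}{\sum_{s\le t}\omega_t(s)},
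\qquad
\omega_t(s)=\exp\Big(\eta\sum_{r=s}^{t-1}\big(\ell_r(p_r)-\ell_r(p_{s:r})\big)\Big).
\end{equation}
Following \citet{GSV}, the original description uses exponential weights and charges the loss $\ell_r(p_r)$ to experts that have not yet started. Multiplying those weights by the common factor $\exp(\eta\sum_{r<t}\ell_r(p_r))$ gives \eqref{eq:salami}.

\newpage
\appendix
\begin{center}\Large APPENDIX\end{center}

\section{Proof of Theorem~\ref{thm:main}: Regret Bound of \textit{OSKAAR}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:ci}]
By \eqref{eq:decode}, $\langle\psi(\hat z_t)-\psi(z_t^*),p_t\rangle\le0$. The $t$-th term is therefore at most $\langle\psi(\hat z_t)-\psi(z_t^*),h_t-p_t\rangle\le2\cD\|h_t-p_t\|$. Sum and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kaar}]
\textbf{Step 1: A triangular matrix.}
Let $A_t=I+K_t/\lambda$ be the top left $t\times t$ block of $A$. Definition \eqref{eq:kaar} says that
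\[
e_t-\beta^t=A_t^{-1}e_t .
\]
Pad this vector with zeros to get $w_t\in\R^T$, and let $W$ be the upper triangular matrix with columns $w_t$. Its diagonal entries are $1-\tau_t$, where $\tau_t:=\beta_t^t$, and they lie in $(0,1]$ because $A_t\succeq I$. The first $t$ entries of $Aw_t$ are $0,\dots,0,1$, so $AW$ is lower triangular with unit diagonal. Hence $\det(AW)=1$, and $W^\top(AW)$ is both lower triangular and symmetric. That is,
\begin{equation}\label{eq:tri}
\det A\cdot\prod_t(1-\tau_t)=1,\qquad W^\top AW=\diag(1-\tau_t).
\end{equation}

\textbf{Step 2: Bessel's inequality.}
Suppose first that $\calH=\R$. In the Hilbert space $\R^T\oplus\R^T\oplus\F$, let
\[
u_t=\Big(\sqrt{\tau_t}\,e_t,\;\;w_t,\;\;\frac1{\sqrt\lambda}\sum_sW_{st}\,\phi(x_s)\Big),
\qquad
\xi=\Big((\sqrt{\tau_s}\,\varphi_s)_s,\;\;(\varphi_s-g(x_s))_s,\;\;\sqrt\lambda\,g\Big).
\]
The Gram matrix of the $u_t$ is $\diag(\tau_t)+W^\top(I+K/\lambda)W$, which is $I$ by \eqref{eq:tri}. Since $\langle\phi(x_s),g\rangle=g(x_s)$, the comparator cancels in
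\[
\langle u_t,\xi\rangle=\tau_t\varphi_t+\sum_sW_{st}\varphi_s=\varphi_t-\sum_{s<t}\beta_s^t\varphi_s=\varphi_t-p_t .
\]
Bessel's inequality $\sum_t\langle u_t,\xi\rangle^2\le\|\xi\|^2$ thus reads
\[
\sum_t\|\varphi_t-p_t\|^2\le\sum_t\tau_t\|\varphi_t\|^2+L_T(g).
\]
The same inequality holds for any $\calH$: apply it to each coordinate and sum. Finally $\|\varphi_t\|\le1$, and $\sum_t\tau_t\le-\sum_t\log(1-\tau_t)=\log\det A$ by \eqref{eq:tri}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:ci} with $h_t=\varphi_t$ and Lemma~\ref{lem:kaar} give $R_T\le2\cD\sqrt T\sqrt{\log\det A+L_T(g)}$ for every $g\in\G$. Each eigenvalue $\sigma$ of $K/\lambda$ satisfies $0\le\sigma\le\Tr K/\lambda\le\kappa^2T/\lambda$, so
\[
(1+\sigma)\log(1+\sigma)\le\sigma+\sigma\log(1+\sigma)\le\sigma\log(e+e\kappa^2T/\lambda).
\]
Dividing by $1+\sigma$ and summing over the eigenvalues gives the standard estimate \citep[Proposition~2]{JGR}
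\begin{equation}\label{eq:deff}
\log\det A\le\deff(\lambda)\log(e+e\kappa^2T/\lambda),
\end{equation}
and the theorem follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:exp} and Corollary~\ref{cor}: Bounds in Expectation}\label{app:exp}

We use the same bias--variance argument as \citet{BRG}. Recall that $\ell_t(h)=\|\varphi_t-h\|^2$.

\begin{lmm}[Comparison Inequality in Expectation]\label{lem:cie}
Let $p_t,q_t\in\calH$ be bounded and predictable, and let $\hat z_t$ satisfy \eqref{eq:decode}. Then
\[
\E[R_T]\le2\cD\sqrt T\sqrt{\E\sum_{t=1}^T\big(\ell_t(p_t)-\ell_t(q_t)+\|q_t-\mu_t\|^2\big)} .
\]
\end{lmm}

\begin{proof}
Since $\hat z_t$ and $z_t^*$ are predictable,
\begin{equation}\label{eq:cond}
\E[R_T]=\E\sum_t\langle\psi(\hat z_t)-\psi(z_t^*),\mu_t\rangle .
\end{equation}
By Lemma~\ref{lem:ci} and Jensen's inequality, this is at most $2\cD\sqrt T\,(\E\sum_t\|p_t-\mu_t\|^2)^{1/2}$. Every bounded predictable $h$ satisfies $\E\ell_t(h)=\E\ell_t(\mu_t)+\E\|h-\mu_t\|^2$, because the cross term has conditional mean zero. Subtract this identity for $h=q_t$ from the one for $h=p_t$.
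\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp} and Corollary~\ref{cor}]
The estimates \eqref{eq:kaar} are predictable, and they are bounded because $\|\beta^t\|_2\le1$. Apply Lemma~\ref{lem:cie} with $q_t=g^*(x_t)$. On every data sequence, Lemma~\ref{lem:kaar} gives
\[
\sum_t\big(\ell_t(p_t)-\ell_t(q_t)\big)\le\lambda\|g^*\|_\G^2+\log\det A .
\]
The theorem now follows from \eqref{eq:deff}, and the corollary from
\begin{equation}\label{eq:trace}
\log\det A\le\Tr K/\lambda\le\kappa^2T/\lambda .\qedhere
\end{equation}
\end{proof}

\section{Proof of Theorem~\ref{thm:dyn}: Non-Stationary Data}\label{app:dyn}

Step~1 is the usual argument for sleeping experts \citep{AKCV}. Step~2 cuts time into intervals as in \citet{RGS} and \citet{BRG}. The gain over the latter comes from paying for the drift within an interval quadratically.

\begin{proof}
\textbf{Step 1: One interval.}
The second derivative of $h\mapsto e^{-\eta\ell_t(h)}$ along a unit vector $v$ has the sign of $2\eta\langle h-\varphi_t,v\rangle^2-1$. This map is therefore concave on the ball of radius $\kappa U$. Jensen's inequality and \eqref{eq:salami} give
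\[
\sum_{s\le t}\omega_{t+1}(s)\le\sum_{s\le t}\omega_t(s)=1+\sum_{s\le t-1}\omega_t(s),
\]
so $\omega_{t+1}(s)\le t\le T$ for all $s\le t\le T$. Take logarithms, then apply Lemma~\ref{lem:kaar} and \eqref{eq:trace} to the rounds $s,\dots,t$ with comparator $g_s^*$:
\begin{equation}\label{eq:interval}
\sum_{r=s}^t\big(\ell_r(p_r)-\ell_r(g_s^*(x_r))\big)\le\frac{\log T}\eta+\lambda\|g_s^*\|_\G^2+\frac{\kappa^2(t-s+1)}\lambda .
\end{equation}

\textbf{Step 2: Summing over intervals.}
Suppose that the rounds are split into $m$ deterministic intervals $[s,t]$, on each of which $\|g_r^*-g_s^*\|_\G\le\delta$. For $r\in[s,t]$ put $q_r=g_s^*(x_r)$, so that $\|q_r-\mu_r\|\le\kappa\delta$. With $G=\max_t\|g_t^*\|_\G\le\min(U,V_\G)$, Lemma~\ref{lem:cie} and \eqref{eq:interval} give
\[
\E[R_T]\le2\cD\sqrt{TS},\qquad
S:=m\Big(\frac{\log T}\eta+\lambda G^2\Big)+\kappa^2T\Big(\frac1\lambda+\delta^2\Big).
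\]
Below, $\lesssim$ hides $1+\log T$ and a constant depending only on $\kappa$ and $U$.

\textbf{Case 1: Discrete variations.}
Cut at each change of $g_t^*$, so that $m=V_0$ and $\delta=0$. For $\lambda=(T/V_0)^{1/2}\ge1$ we get $S\lesssim\sqrt{TV_0}$, which is the first rate.

\textbf{Case 2: Continuous variations.}
Write $V=V_\G$. By \eqref{eq:cond}, $\E[R_T]\le2\cD T\min(1,\kappa V)$, which implies both remaining rates if $V>T$ or $V<1/T$. Otherwise both choices of $\lambda$ lie in $[1,T]$. Take $\delta=\lambda^{-1/2}$, and group the rounds $t$ by the integer part of $\delta^{-1}\sum_{r=2}^t\|g_r^*-g_{r-1}^*\|_\G$. This is a valid partition with $m\le1+V\sqrt\lambda$. Since $G^2\le\min(U^2,UV)$,
\[
S\lesssim V\lambda^{3/2}+T/\lambda .
\]
The right-hand side is at most $2V^{1/3}T^{2/3}$ for $\lambda=(T/V)^{1/3}$, and it equals $2V^{2/5}T^{3/5}$ for $\lambda=(T/V)^{2/5}$. These give the second and third rates.
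\end{proof}

\end{document}
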